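# Granger Causality Testing under the Universal Information Set: a Backcasting Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop tests for Granger causality that account for every variable of a VAR but use data on only two of them. The VAR may be dense, and its dimension is unknown and unrestricted. The shock of the causing variable must be uncorrelated with the other shocks, and the eigenvalues of the system must lie, in a well-conditioned sense, in a known set $\mathcal R$ that excludes the origin. Second moments then give a test for the absence of a causal chain. If the shock is independent and skewed, third moments give the Granger causality coefficient itself and the impulse responses. The uniform rate of convergence is $T^{-\omega/2}$, where $\omega$ is the probability that planar Brownian motion started at the origin reaches the unit circle before $\mathcal R$. We prove that this exponent cannot be improved, even if every variable is observed. When $\mathcal R$ surrounds the origin, a causal effect of fixed size in a Gaussian system cannot be uniformly detected.

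## 1 Introduction

Granger causality tests are a standard tool for building networks of economic and financial time series. Their conclusions depend on the information set, since an omitted series can create or conceal a link (Lütkepohl, 1982). Granger (1969) therefore defined causality relative to all the information in the universe. In this paper we determine, for linear systems, when and how fast causality in this sense can be learned from two series.

The econometric literature approaches Granger's ideal by observing more. Hecq, Margaritella and Smeekes (2019), henceforth HMS, adapt the double selection of Belloni et al. (2014) to test for Granger causality in a high-dimensional vector autoregression (VAR). Related tests are due to Deshpande et al. (2019), Adamek et al. (2023) and Babii et al. (2024). These methods need sparsity, and they protect only against confounders that are in the data. HMS regard the universal information set as unworkable, and leave the link between their test and true causal relations for future research.

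A second literature studies VARs with hidden components.

- Graphical methods allow arbitrary confounding, but recover only an equivalence class of graphs (Eichler, 2013; Gerhardus and Runge, 2020).
- Jalali and Sanghavi (2012) assume a few pervasive hidden series, and Salehkaleybar et al. (2018) assume acyclic hidden dynamics.
- Geiger et al. (2015) identify the coefficients when all shocks are independent and non-Gaussian and there are no more hidden than observed series.
- Hochsprung et al. (2025) obtain generic identification from covariances when the lag structure is known and the hidden series have no observed causes.
- Chen et al. (2022) and Santos et al. (2024) allow any number of hidden series, but require a symmetric transition matrix, so that links have no direction.

To our knowledge, no test of directed causality is known to be valid and consistent uniformly in the number of omitted series, and no optimal rate is known.

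We provide both. We filter one series with its own *future* values, in a way that removes the past of the entire system. This yields two asymptotically normal tests (Theorem 1). The first uses second moments, and its null hypothesis is that no causal chain leads from one series to the other. The second uses third moments. In a VAR(1) it tests exactly the hypothesis of HMS, without controls or sparsity. The rate $T^{-\omega/2}$ depends only on the region containing the eigenvalues of the system.

We then prove matching lower bounds (Theorem 2), which hold even if the whole system is observed. Thus, when neither dimension nor sparsity is restricted, a bivariate procedure attains the minimax exponent. The Gaussian testing problem is solvable if and only if the eigenvalue region does not surround the origin.

Several ingredients are borrowed. Geiger et al. (2015) eliminate hidden states by a linear filter, and Hochsprung et al. (2025), whose idea is closest to ours, let future observations stand in for them. Both constructions grow with the hidden dimension, whereas our filter does not depend on it. Products of variables serve as instruments under skewness in Lewbel (1997). Harmonic measure is known to govern the stability of analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020), and our filter is a version of the Faber construction. The lower bounds use moment matching, as in Cai and Low (2011) and Polyanskiy and Wu (2019).

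Section 2 introduces the model and the hypotheses, and Section 3 the procedure. Section 4 states the main results. Section 5 gives examples and shows that the identifying assumptions cannot be dropped. Section 6 concludes. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean norm, the operator norm, or the total variation norm of a measure, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The unit vectors are $e_k$, the lag operator is $L$, and $\delta_x$ is a point mass. The constant $C$ may change from line to line, but never depends on the sample size or the dimension.

## 2 Granger causality and the universal information set

Let the universe consist of $K$ series following the zero-mean VAR

$$
y_t=A_1y_{t-1}+\dots+A_py_{t-p}+u_t,\qquad t\in\mathbb Z. \tag{1}
$$

The dimension $K$ is finite but has no bound. We ask whether series 1, the *source*, causes series 2, the *target*. Only $(y_{1,t},y_{2,t})$, $t=1,\dots,T$, need be observed. The other series may be confounders or mediators, and may themselves respond to the two observed series.

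Series $k$ has its own lag order $p_k\ge1$, meaning that column $k$ of $A_l$ is zero for $l>p_k$. Let $B$ be the $K\times K$ matrix whose $k$th column is that of $A_{p_k}$. Stack $y_{k,t-l}$, for $1\le k\le K$ and $0\le l<p_k$, in the state vector $s_t$. Then

$$
s_t=Fs_{t-1}+S'u_t,\qquad y_t=Ss_t,
$$

where $F$ is the companion matrix and $S$ selects the current values. The impulse responses are $\Psi_h=SF^hS'$. In a VAR(1), $F=B=A_1$, and we call this matrix $A$.

**Assumption 1.** For a constant $C_0$:

(a) $\{u_t\}$ is a stationary martingale difference sequence with respect to $\mathcal F_t=\sigma(y_t,y_{t-1},\dots)$. Its covariance matrix satisfies $\|\Sigma\|\le C_0$ and $\Sigma_{11},\Sigma_{22}\ge 1/C_0$.

(b) $\Sigma_{k1}=0$ for all $k\ne1$.

(c) Every eigenvalue $z$ of $F$ satisfies $0<|z|<1$, and $y_t$ is the stationary solution of (1).

Part (b) excludes instantaneous causality between the source and the other series *given the universal past*. The other shocks may be correlated with each other, and the residuals of a bivariate VAR will generally be correlated too. Part (c) adds to stability that $F$, or equivalently $B$, is invertible. This excludes, for instance, a hidden series that only passes on a signal with a delay and has no memory of its own.

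Draw an edge $k\to k'$ if $(A_l)_{k'k}\ne0$ for some $l$. Our first hypothesis is

$$
H_A:\ \text{there is no directed path from 1 to 2}.
$$

It excludes causality at all horizons (Dufour and Renault, 1998). We test it through the parameter

$$
\theta=\Sigma_{11}(B^{-1})_{21}.
$$

Since $B^{-1}$ is a polynomial in $B$, $H_A$ implies $\theta=0$. Conversely, take a VAR(1) whose graph contains all self-loops and a path from 1 to 2. Then $\theta$ is a rational function of the free coefficients, and it is nonzero when only the loops and one such simple path are present. Hence $\theta\ne0$ for almost all values of the coefficients.

Our second hypothesis concerns the impulse response $\psi_h=(\Psi_h)_{21}$ at a fixed horizon $h\ge1$:

$$
H_B:\ \psi_h=\psi^0 .
$$

Note that $\psi_1=(A_1)_{21}$. In a VAR(1), $H_B$ with $h=1$ and $\psi^0=0$ is Granger non-causality given all $K$ series. Testing it requires more than second moments.

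**Assumption 2.** The vectors $u_t$ are i.i.d. with finite third moments, $u_{1,t}$ is independent of the other components of $u_t$, and $\eta=(B^{-1})_{11}\mathbb E u_{1,t}^3$ satisfies $|\eta|\ge1/C_0$.

Only the shock of the source has to be skewed. The others may be Gaussian and mutually dependent.

## 3 Inference after backcasting

### 3.1 The backcast error

For a real polynomial $W(z)=\sum_l w_lz^l$ with $w_0=1$, define

$$
\tilde y_{k,t}=\sum_{l\ge0}w_l\,y_{k,t-p_k+l}. \tag{2}
$$

This is the error of a backcast of $y_{k,t-p_k}$ from later values of the same series.

**Lemma 1.** *Let Assumption 1 hold and put $R_{k,t}=e_k'SF^{-p_k}W(F)s_t$. Then*

$$
\tilde y_{k,t}-R_{k,t}=-e_k'B^{-1}u_t+\big(\text{a linear combination of }u_{t+1},u_{t+2},\dots\big), \tag{3}
$$

$$
\mathbb E\big[y_{1,t}(\tilde y_{2,t}-R_{2,t})\big]=-\theta . \tag{4}
$$

*If Assumption 2 also holds, then for all $k$ and all $h\ge0$,*

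$$
\mathbb E\big[y_{k,t+h}\,y_{1,t}(\tilde y_{1,t}-R_{1,t})\big]=-\eta\,(\Psi_h)_{k1}. \tag{5}
$$

Suppose that $W(F)$ is negligible. Then $\tilde y_{k,t}$ contains only shocks dated $t$ or later, while $y_{1,t}$ contains only shocks dated $t$ or earlier. At the one shared date, the only shock in $y_{1,t}$ is its own. Omitted series therefore drop out of (4) and (5), however many there are. By (5), $y_{1,t}\tilde y_{1,t}$ acts as an instrument for the shock of the source.

### 3.2 Choice of the filter

We need $W$ to be small on the eigenvalues of $F$, to control bias, and moderate on the unit circle, to control variance.

A *root set* is a compact subset $\mathcal R$ of the open unit disc with the following properties:

- $0\notin\mathcal R$, and $\mathcal R$ is symmetric about the real axis.
- $\mathcal R$ contains a disc centred at some real point $c$.
- $\mathcal R$ contains an analytic Jordan curve $\gamma$ and has no points outside $\gamma$.

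Discs, filled ellipses and annuli are examples. Put $r_*=\max_{\mathcal R}|z|$.

Let $\Omega$ be the region between $\gamma$ and the unit circle. There is a unique $\rho\in(0,1)$ and a unique conformal map $\varphi:\Omega\to\{\rho<|z|<1\}$ that preserves the unit circle and has $\varphi(1)=1$. By reflection, $\varphi$ extends conformally to a neighbourhood of $\bar\Omega$. By uniqueness, it commutes with complex conjugation. If $0\in\Omega$, set

$$
a=|\varphi(0)|,\qquad \omega=1-\frac{\log a}{\log\rho}\in(0,1),\qquad\text{so that } a=\rho^{1-\omega}. \tag{6}
$$

If $\gamma$ surrounds the origin, set $\omega=0$. In both cases $\omega$ is the harmonic measure of the unit circle seen from the origin, which is the hitting probability described in the abstract.

For $\omega>0$ and a large integer $m$, our filter has the real weights

$$
w_l=\frac{c_{m,l}}{c_{m,0}},\quad 0\le l\le m^2,\qquad c_{m,l}=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(e^{i\lambda})^me^{-il\lambda}\,d\lambda . \tag{7}
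$$

If $\mathcal R$ is a disc to the right of the origin, then $\varphi(z)=(z-a)/(1-az)$. In that case $W$ is a truncation of $\{(1-z/a)/(1-az)\}^m$.

### 3.3 The backcasting Granger causality tests

**Algorithm 1.**

**[1]** Choose $m$, and compute $\tilde y_{1,t}$ and $\tilde y_{2,t}$ from (2) and (7).

**[2a]** For Test A, of $H_A$, set $\xi_t=-y_{1,t}\tilde y_{2,t}$.

**[2b]** For Test B, of $H_B$, set $\xi_t=-(y_{2,t+h}-\psi^0y_{1,t})\,y_{1,t}\tilde y_{1,t}$.

**[3]** Divide the available dates into $n$ consecutive blocks of length $\ell=\lfloor\sqrt T\rfloor$, discarding the remainder. Let $\bar\xi_1,\dots,\bar\xi_n$ be the block means and $\bar\xi$ their average. Put $\mathrm{se}^2=\sum_b(\bar\xi_b-\bar\xi)^2/\{n(n-1)\}$.

**[4]** Reject if $(\bar\xi/\mathrm{se})^2$ exceeds the $1-\alpha$ quantile of $\chi^2_1$.

The corresponding estimators are $\hat\theta=\bar\xi$ from Test A and

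$$
\hat\psi_h=\frac{\sum_ty_{2,t+h}\,y_{1,t}\tilde y_{1,t}}{\sum_ty_{1,t}^2\,\tilde y_{1,t}} .
$$

**Remark 1.** Test A uses the lag order $p_2$, and Test B uses $p_1$. These are orders in (1), not the longer orders of marginal models for the observed series. Understating them removes the term in $u_t$ from (3), which destroys power but preserves the null moment conditions. They must not be overstated. No other lag order is needed.

**Remark 2.** Suppose the two series are measured with additive centred errors that are independent of each other and of the VAR. Cumulants of independent processes add, so $\mathbb E\xi_t$ is unchanged for Test A, and for Test B with $\psi^0=0$. Such errors do not create spurious causality in these moments.

## 4 Asymptotic Properties

We first state and discuss the conditions that make the analysis uniform in $K$.

**Assumption 3.** For a root set $\mathcal R$ and constants $\kappa\ge1$ and $r_0<1$:

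(a) **Roots:** The eigenvalues of $F$ lie in $\mathcal R$, and $\|g(F)\|\le\kappa\max_{\mathcal R}|g|$ for every rational function $g$ without poles in $\mathcal R$.

(b) **Dependence:** $(y_{1,t},y_{2,t})$ is a time-invariant function of $(\epsilon_t,\epsilon_{t-1},\dots)$ for some i.i.d. sequence $\{\epsilon_t\}$. For $k=1,2$ and $l\ge0$,

$$
\|y_{k,t}\|_{12}\le C_0,\qquad \|y_{k,t}-\mathbb E(y_{k,t}\mid\epsilon_t,\dots,\epsilon_{t-l})\|_{12}\le C_0r_0^l .
$$

Part (a) holds in each of the following cases.

- $F$ is diagonalizable with eigenvalues in $\mathcal R$, and its eigenvector matrix has condition number at most $\kappa$.
- $\mathcal R=\{|z-c|\le r\}$ and $\|F-cI\|\le r$. Here $\kappa=1$ by von Neumann's inequality.
- $\mathcal R$ is convex and contains the numerical range of $F$. Here $\kappa=1+\sqrt2$ (Crouzeix and Palencia, 2017).

By the last case, a single root set with $\omega>0$ covers all VAR(1) matrices, of all dimensions, with $\|A\|\le1-\epsilon$ and $A+A'\succeq\epsilon I$. Part (b) is a near-epoch dependence condition on the two observed series only. It allows conditional heteroskedasticity in Test A.

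Fix $\mathcal R,\kappa,C_0,r_0,p_1,p_2$ and $h$. Let $\mathcal P$ be the class of all VARs, of any dimension, that satisfy Assumptions 1 and 3. Let $\mathcal S\subset\mathcal P$ contain those that also satisfy Assumption 2. Write $\mu=\theta$ for Test A and $\mu=\eta(\psi_h-\psi^0)$ for Test B.

**Theorem 1.** *Let $\omega>0$, $m=O(\log T)$ and $\varepsilon_T=\sqrt T\rho^m$. The following hold uniformly over $\mathcal P$ for Test A and $\hat\theta$. They hold uniformly over $\mathcal S$ and bounded $\psi^0$ for Test B and $\hat\psi_h$.*

*(a) If $\varepsilon_T\to0$, then*

$$
\frac{\bar\xi-\mu}{\mathrm{se}}\xrightarrow{d}N(0,1),
$$

*and $\mathrm{se}$ has exact order $T^{-\omega/2}\varepsilon_T^{-(1-\omega)}$ in probability. In particular, both tests have asymptotic size $\alpha$.*

*(b) If $\beta_TT^{\omega/2}\to\infty$, then $m$ can be chosen so that (a) holds and the power tends to one against $|\theta|\ge\beta_T$, respectively $|\psi_h-\psi^0|\ge\beta_T$.*

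*(c) If $\varepsilon_T\asymp1$, then $\hat\theta-\theta=O_p(T^{-\omega/2})$ and $\hat\psi_h-\psi_h=O_p(T^{-\omega/2})$.*

The rate is slower than the $T^{-1/2}$ that HMS obtain for a sparse, fully observed system. We next show that this loss is unavoidable. Let $\mathcal A(\beta)$ be the set of VAR(1) models with

$$
Ae_1=ce_1+\beta e_2,\qquad Ae_2=ce_2,\qquad\Sigma_{11}=1 .
$$

In $\mathcal A(0)$ the source affects no other series. In $\mathcal A(\beta)$ it affects only the target, with $\psi_1=\beta$ and $\theta=-\beta/c^2$. Let $\mathcal G\subset\mathcal P$ contain the models with i.i.d. $N(0,I)$ shocks.

**Theorem 2.** *Let $p_1=p_2=1$, $\kappa>1$ and $r_0\in(r_*,1)$, and let $C_0$ be sufficiently large. Let $\Phi_T$ be any sequence of tests, defined for every $K$, that may use $T$ observations on all $K$ series. Then*

$$
\limsup_{T\to\infty}\Big\{\inf_{\mathcal C\cap\mathcal A(\beta_T)}\mathbb E\Phi_T-\sup_{\mathcal C\cap\mathcal A(0)}\mathbb E\Phi_T\Big\}\le0 \tag{8}
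$$

*in each of the following cases:*

*(a) $\mathcal C=\mathcal G$, $\omega>0$ and $0<\beta_T=o(T^{-\omega/2})$;*

*(b) $\mathcal C=\mathcal S$, $\omega\ge0$ and $\beta_T=T^{-\omega/2-\epsilon}$, for any $\epsilon>0$;*

*(c) $\mathcal C=\mathcal G$, $\omega=0$ and $\beta_T=\beta$, a sufficiently small positive constant.*

Together, the theorems show that the minimax separation rate for $H_A$, measured by $|\theta|$, is exactly $T^{-\omega/2}$. Under skewness, the minimax exponent for the Granger causality coefficient is also $\omega/2$.

Part (c) shows that it is not enough to keep the eigenvalues away from zero. A ring of hidden eigenvalues around the origin can imitate a pure delay to any accuracy, and a confounder that reaches the target through a delay looks like a cause.

## 5 Examples

Geiger et al. (2015) consider $\Sigma=I$ and

$$
A=\begin{pmatrix}0.9&0&0.5\\0.1&0.1&0.8\\0&0&0.9\end{pmatrix},
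$$

with the third series hidden. They report a bivariate regression coefficient of $0.35$ for the absent link $2\to1$, and $0.08$ for the true link $1\to2$. The corresponding values of $\theta$ are $0$ and $-10/9$.

For a disc whose diameter is the interval $[z_1,z_2]\subset(0,1)$, the constants in (6) are

$$
a=\tanh\frac{\operatorname{artanh}z_2+\operatorname{artanh}z_1}2,\qquad\rho=\tanh\frac{\operatorname{artanh}z_2-\operatorname{artanh}z_1}2 .
$$

Table 1 gives some values. Its first row covers the dense Toeplitz matrix in the second simulation design of HMS, for every $K$. Its second row covers their first design. Their third design has a singular transition matrix and is not covered.

**Table 1.** Exponents for discs.

| $[z_1,z_2]$ | $a$ | $\rho$ | $\omega/2$ |
|---|---|---|---|
| $[0.17,\,0.94]$ | 0.742 | 0.655 | 0.15 |
| $[0.30,\,0.70]$ | 0.529 | 0.272 | 0.26 |
| $[0.50,\,0.95]$ | 0.831 | 0.566 | 0.34 |
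| $[0.80,\,0.98]$ | 0.935 | 0.537 | 0.45 |

Finally, each of the three identifying conditions is needed.

**Proposition 1.** *There are pairs of Gaussian VAR(1) models with the same law of $\{(y_{1,t},y_{2,t})\}$, such that $A_{21}\ne0$ in the first model, and:*

*(i) $H_A$ holds in the second, if zero eigenvalues are allowed;*

*(ii) $H_A$ holds in the second, if $u_{1,t}$ may be correlated with one hidden shock;*

*(iii) $A_{21}=0$ in the second, with both models satisfying Assumption 1.*

By (iii), two Gaussian series can reveal a causal chain but not whether it is direct. This is why Test B needs Assumption 2.

## 6 Conclusion

We have shown that Granger causality relative to a linear universe of unrestricted dimension can be tested from two series. The best attainable exponent is half a harmonic measure of the region containing the eigenvalues. A univariate backcasting filter attains it, and observing the rest of the system does not improve it in the worst case.

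These tests rest on different assumptions from post-double-selection. They need neither sparsity nor observed confounders, but they exclude common shocks that hit the source within the period, and they require a known root set. Long or seasonal lags spread the eigenvalues around the origin and make $\omega$ small. We have not studied finite-sample performance. Under skewness, our upper and lower bounds differ by a factor $T^{\epsilon}$, with $\epsilon$ arbitrarily small.

## Appendix A: Proofs

### A.1 Validity and rates

**Proof of Lemma 1.** Index the state by pairs $(k,l)$. The matrix $F$ moves coordinate $(k,l)$ to $(k,l+1)$. Hence $(F^{-1}s)_{(k,l)}=s_{(k,l+1)}$ for $l<p_k-1$, and

$$
e_k'SF^{-l}s_t=y_{k,t-l},\qquad 0\le l<p_k .
$$

Consider the vector with $(B^{-1}u)_k$ in position $(k,p_k-1)$, for every $k$, and zeros elsewhere. The matrix $F$ maps it to $S'u$. Since $F^{-1}s_t=s_{t-1}+F^{-1}S'u_t$, we get

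$$
e_k'SF^{-p_k}s_t=(F^{-1}s_t)_{(k,p_k-1)}=y_{k,t-p_k}+e_k'B^{-1}u_t .
$$

For $l\ge1$, $y_{k,t+l}-e_k'SF^ls_t$ is linear in $u_{t+1},\dots,u_{t+l}$. Summing these identities with the weights in (2) gives (3).

Equation (4) follows because $\mathbb E[u_ty_{1,t}]=\Sigma e_1=\Sigma_{11}e_1$ and later shocks are uncorrelated with $y_{1,t}$.

The three factors in (5) are linear forms in independent centred vectors. Their joint third moment is therefore a sum over the dates that occur in all three, and only date $t$ can do so. Its contribution is

$$
-\mathbb E\big[(e_k'\Psi_hu_t)\,u_{1,t}\,(e_1'B^{-1}u_t)\big]=-(\Psi_h)_{k1}(B^{-1})_{11}\mathbb Eu_{1,t}^3,
$$

since $u_{1,t}$ is independent of the other components. ∎

**Lemma A.1.** *Let $\omega>0$. As $m\to\infty$, the filter (7) satisfies:*

*(i) $\max_{\mathcal R}|W|\le C(\rho/a)^m$;*

*(ii) $a^m|W|\to1$ uniformly on the unit circle;*

*(iii) $a^m\sum_l|w_l|\vartheta^l\to0$ for every $\vartheta\in(0,1)$.*

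**Proof.** For $|z|<1$ let

$$
P_m(z)=\sum_{l\ge0}c_{m,l}z^l=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{\varphi(\zeta)^m}{\zeta-z}\,d\zeta .
$$

Moving the contour in (7) to a fixed radius $R_1>1$ gives $|c_{m,l}|\le C^mR_1^{-l}$. For large $m$, truncation at degree $m^2$ therefore changes $P_m$ by at most $\rho^m$ on the closed unit disc.

Let $\gamma'$ be a level curve $|\varphi|=\rho'<\rho$ just inside $\gamma$. Cauchy's formula on the region between $\gamma'$ and the unit circle gives, for $z\in\Omega$,

$$
P_m(z)-\varphi(z)^m=\frac1{2\pi i}\oint_{\gamma'}\frac{\varphi(\zeta)^m}{\zeta-z}\,d\zeta=O(\rho'^m).
$$

The bound is uniform and extends to $\bar\Omega$ by continuity. Thus $|c_{m,0}|=a^m(1+o(1))$, $|P_m|\to1$ uniformly on the unit circle, and $|P_m|\le C\rho^m$ on $\gamma$. This gives (ii), and the maximum principle gives (i).

For (iii), move the contour in (7) to a circle of radius in $(r_*,1)$, on which $|\varphi|<1$. This shows that $c_{m,l}\to0$ for each fixed $l$. As $|c_{m,l}|\le1$, dominated convergence applies. ∎

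**Lemma A.2.** *Let $\omega>0$ and $m\asymp\log T$. Along any sequence of models as in Theorem 1 there are numbers $V_T$, eventually in $[1/C,C]$, such that*

$$
\frac{a^m\sqrt{n\ell}\,(\bar\xi-\mathbb E\xi_t)}{\sqrt{V_T}}\xrightarrow{d}N(0,1),\qquad\frac{a^{2m}n\ell\,\mathrm{se}^2}{V_T}\xrightarrow{p}1 .
$$

*The bound $\bar\xi-\mathbb E\xi_t=O_p(a^{-m}T^{-1/2})$ also holds for $\xi_t=y_{1,t}^2\tilde y_{1,t}$.*

**Proof.** Write $a^m\xi_t=q_t\tilde x_t$. Here $\tilde x_t=\sum_lb_lx_{t+l}$, with $b_l=a^mw_l$ and $x_t=y_{k,t-p_k}$, and $q_t$ is the unfiltered factor. Put $b(z)=\sum_lb_lz^l$ and $\bar q=\mathbb Eq_t$. By Lemma A.1(ii), $\sum_lb_l^2\to1$, so $\sum_l|b_l|\le Cm$.

*Step 1: cumulants.* Consider a joint cumulant of at most two $q$'s and at most two $x$'s, whose dates have range $d$. Some gap between consecutive dates has length at least $d/3$. Replace the $y$'s after the gap by the approximations in Assumption 3(b), with the longest windows that make them independent of the variables before the gap. The cumulant then vanishes. By Hölder's inequality, the original cumulant is at most $C\vartheta^d$ in absolute value, for a fixed $\vartheta<1$. In particular, the spectral densities $f_q$ and $f_x$ are bounded.

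*Step 2: the long-run variance.* Let $V_T=\sum_j\operatorname{Cov}(q_0\tilde x_0,q_j\tilde x_j)$. The $j$th summand equals

$$
\begin{aligned}
&\operatorname{Cov}(q_0,q_j)\operatorname{Cov}(\tilde x_0,\tilde x_j)+\bar q^2\operatorname{Cov}(\tilde x_0,\tilde x_j)\\
&+\operatorname{Cov}(q_0,\tilde x_j)\operatorname{Cov}(\tilde x_0,q_j)+\operatorname{cum}(q_0,\tilde x_0,q_j,\tilde x_j)\\
&+\bar q\operatorname{cum}(q_0,\tilde x_0,\tilde x_j)+\bar q\operatorname{cum}(\tilde x_0,q_j,\tilde x_j).
\end{aligned}
$$

By Step 1, the sum over $j$ of the second line is bounded by $C(\sum_l|b_l|\vartheta^{l/3})^2$. That of the third line is bounded by $C|b(1)|\sum_l|b_l|\vartheta^{l/2}$. Both tend to zero by Lemma A.1. The first line sums to

$$
2\pi\int_{-\pi}^{\pi}f_qf_x\,|b(e^{i\lambda})|^2d\lambda+2\pi\bar q^2f_x(0)\,b(1)^2,
$$

which is bounded above.

For a lower bound, recall that $|b(e^{i\lambda})|\to1$ uniformly. Jensen's inequality and Kolmogorov's prediction formula give $2\pi\int f_qf_x\ge\sigma_q^2\sigma_x^2$, where $\sigma_q^2$ and $\sigma_x^2$ are the univariate one-step linear prediction error variances. These are at least the corresponding error variances given the universal past. Hence $\sigma_x^2\ge1/C_0$, and $\sigma_q^2\ge1/C_0$ in Test A. In Test B,

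$$
q_t-\mathbb E(q_t\mid\mathcal F_{t+h-1})=-u_{2,t+h}\,y_{1,t},
$$

so $\sigma_q^2\ge1/C_0^2$.

*Step 3: blocking.* Let $M=3m^2$, and let $X_b=\ell^{-1/2}\sum_ta^m(\xi_t-\mathbb E\xi_t)$, with the sum taken over block $b$. We have $\|a^m\xi_t\|_4\le Cm$. As in Step 1, the autocovariance of $a^m\xi_t$ at lag $j$ is bounded by $Cm^2\vartheta^{(|j|-M)_+}$. Therefore

$$
\operatorname{Var}X_b=V_T+O(m^2M^2/\ell)=V_T+o(1).
$$

The same calculation for the full sum proves the last claim of the lemma, which needs only the upper bound on $V_T$.

Now replace every $y$ by its approximation with window $m^2$, and recentre. The summands become $M$-dependent, and the $L^4$ error is smaller than any power of $1/T$. Delete the last $M$ terms of each block and call the result $X_b^*$.

The $X_b^*$ are i.i.d. Splitting each into $M+1$ sums of independent terms gives $\|X_b^*\|_4\le Cm\sqrt M$. The deleted pieces are centred, independent across blocks, and have $L^2$ norm $O(mM/\sqrt\ell)=o(1)$. They are therefore negligible in both $n^{-1/2}\sum_bX_b$ and $n^{-1}\sum_bX_b^2$. Since $\mathbb EX_b^{*4}/n\to0$, Lyapunov's theorem gives the first limit and Chebyshev's inequality gives the second. ∎

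**Proof of Theorem 1.** Assumption 3(a) gives $\|F^l\|\le\kappa r_*^l$, and hence $\|\operatorname{Var}s_t\|\le\kappa^2C_0/(1-r_*^2)$. Apply the same assumption to $g(z)=z^{-p_k}W(z)$ and use Lemma A.1(i). This gives $\|R_{k,t}\|_2\le C(\rho/a)^m$ for $k=1,2$. By Lemma 1 and the Cauchy–Schwarz inequality,

$$
|\mathbb E\xi_t-\mu|\le C(\rho/a)^m=C\varepsilon_T\,a^{-m}T^{-1/2}.
$$

By (6), $a^{-m}T^{-1/2}=T^{-\omega/2}\varepsilon_T^{-(1-\omega)}$. Lemma A.2 now gives (a). The convergence is uniform because the sequence of models in that lemma is arbitrary.

For (b), let $\varepsilon_T\to0$ so slowly that $T^{-\omega/2}\varepsilon_T^{-(1-\omega)}=o(\beta_T)$, and recall that $|\eta|\ge1/C_0$.

For (c), the bias and the stochastic error of $\bar\xi$ are both of order $T^{-\omega/2}$. This proves the claim for $\hat\theta$. Next, $\hat\psi_h-\psi_h$ is the value of $\bar\xi$ in Test B at $\psi^0=\psi_h$, divided by the sample mean of $-y_{1,t}^2\tilde y_{1,t}$. By (5) with $k=1$ and $h=0$, and by Lemma A.2, this denominator is $\eta+o_p(1)$. ∎

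### A.2 Lower bounds

In this section $m$ is chosen so that $\rho^m\asymp T^{-1/2}$, and $\Lambda=(1-cL)^{-1}$. A complex AR(1) series with root $\zeta$ stands for its real and imaginary parts. Their $2\times2$ transition matrix is normal, with eigenvalues $\zeta$ and $\bar\zeta$.

The first lemma imitates a zero root by roots on $\gamma$.

**Lemma A.3.** *There is a complex measure $\nu$ on $\gamma$ with $\|\nu\|\le CT^{\omega/2}$ and the following property. Let $R\in(r_*,1]$, and let $V$ be analytic near $\{|z|\le R\}$ with values in a Hilbert space. Then*

$$
V(0)-\int V\,d\nu=\frac{\varphi(0)^m}{2\pi}\int_{-\pi}^{\pi}\frac{V(Re^{i\lambda})}{\varphi(Re^{i\lambda})^m}\,d\lambda \tag{9}
$$

*if $\omega>0$, and the left side is zero if $\omega=0$.*

**Proof.** Orient $\gamma$ counterclockwise. If $\omega=0$, take $d\nu=d\zeta/(2\pi i\zeta)$ and use Cauchy's formula. Otherwise take $d\nu=-\varphi(0)^m\varphi(\zeta)^{-m}d\zeta/(2\pi i\zeta)$. Its norm is at most $C(a/\rho)^m=C\rho^{-\omega m}$. Equation (9) is the residue theorem on the region between $\gamma$ and $|z|=R$. ∎

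**Lemma A.4.** *Let $A=D+\Delta$ be partitioned into three groups of variables, with $D$ block diagonal and $\Delta$ strictly block lower triangular. Suppose two diagonal blocks equal $cI$ and the third is normal with eigenvalues in $\mathcal R$. If $\kappa>1$, then $A$ satisfies Assumption 3(a) whenever $\|\Delta\|$ is below a positive constant depending only on $\mathcal R$ and $\kappa$.*

**Proof.** The eigenvalues of $A$ are those of $D$, and $\|g(D)\|\le\max_{\mathcal R}|g|$. The expansion of $(z-A)^{-1}$ in powers of $\Delta$ stops at the second power. By Cauchy's formula, each block of $g(A)-g(D)$ is a sum of at most two terms. Each term is a product of one or two blocks of $\Delta$ and one divided difference $g[c,c]$, $g[c,z]$ or $g[c,c,z]$, with the normal block substituted for $z$.

Since $\mathcal R$ contains a disc around $c$, the maximum principle bounds these divided differences on $\mathcal R$ by $C\max_{\mathcal R}|g|$. Hence $\|g(A)\|\le(1+C\|\Delta\|)\max_{\mathcal R}|g|$ for $\|\Delta\|\le1$. ∎

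The next lemma reduces Theorem 2 to the case of two observed series.

**Lemma A.5.** *Suppose there are models in $\mathcal C\cap\mathcal A(0)$ and $\mathcal C\cap\mathcal A(\beta_T)$ whose laws of $(y_{1,t},y_{2,t})_{1\le t\le T}$ have total variation distance $o(1)$. Then (8) holds.*

**Proof.** Fix $T$. Add independent Gaussian AR(1) series, with root $c$ and unit shock variance, until both models have the same dimension. Let $Y$ be the data matrix of all series other than 1 and 2, with one row per series. Add $N$ more such AR(1) series, with data matrix $Y_N$. Finally, rotate all series other than 1 and 2 by an orthogonal matrix $Q$. These operations preserve membership of $\mathcal C$ and of $\mathcal A(\cdot)$.

Draw $Q$ from Haar measure. Given the unrotated data, the law of the rotated matrix depends only on the Gram matrix $Y'Y+Y_N'Y_N$. Take $N$ to be a multiple of $T$. Then $Y_N'Y_N$ is a sum of $N/T$ i.i.d. Wishart matrices, each with a density, and it is independent of the original series.

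Normalized sums of i.i.d. vectors with a density and a finite nonsingular covariance matrix converge to their normal limit in total variation (Prokhorov's theorem; see Bally and Caramellino, 2016). So for fixed $Y$, adding $Y'Y$ changes the law of $Y_N'Y_N$ by $o(1)$ in total variation as $N\to\infty$.

By dominated convergence, we can choose $N$ so that the two Haar mixtures of the full sample are at most $1/T$ further apart than the two bivariate laws. The average of $\mathbb E\Phi_T$ over $Q$ then differs by $o(1)$ between the hypotheses, which implies (8). ∎

**Proof of Theorem 2(a) and (c).** We build one system with two candidate sources, of which $x^{(1)}$ causes the target and $x^{(0)}$ does not. Write $\beta=\beta_T$ and fix a small $\tau>0$.

Apply Lemma A.3 to $V(z)=z^l$ with $R=1$. When $\omega>0$, Bessel's inequality gives

$$
\sum_{l\ge0}\Big|\mathbf 1\{l=0\}-\int\zeta^l\,d\nu\Big|^2\le a^{2m}\le CT^{\omega-1}.
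$$

When $\omega=0$ the sum is zero. The map $\zeta\mapsto(\zeta^l)_{l\ge0}$ is continuous from $\gamma$ to $\ell^2$. We may therefore replace $\nu$ by a finitely supported measure of no larger norm, at an arbitrarily small cost in this sum. Put $J(z)=\sum_lz^l\operatorname{Re}\int\zeta^ld\nu$. In both cases we obtain

$$
T\beta^2\int_{-\pi}^{\pi}|J(e^{i\lambda})-1|^2d\lambda\to0 . \tag{10}
$$

Write $\nu+\tau^2\delta_c=\sum_k\nu_k\delta_{\zeta_k}$, and choose complex numbers $b_k$ with $b_k^2=\beta\nu_k/\tau$. With independent standard Gaussian shocks in every real coordinate, define

$$
\begin{aligned}
g^{(d)}&=\Lambda\epsilon^{(d)},\qquad x^{(d)}=\Lambda\big(\tau Lg^{(d)}+v^{(d)}\big),\qquad d=0,1,\\
n_k&=(1-\zeta_kL)^{-1}\big(b_kLg^{(0)}+\epsilon_k\big),\\
y_2&=\Lambda\big(u_2+\beta Lx^{(1)}+LH\big),\qquad H=-\frac{\beta c}{\tau}g^{(0)}+\sum_k\operatorname{Re}(b_kn_k).
\end{aligned} \tag{11}
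$$

This is a VAR(1) with the three groups $\{g^{(d)}\}$, $\{x^{(d)},n_k\}$ and $\{y_2\}$. Its off-diagonal part satisfies

$$
\|\Delta\|\le C\big(\tau+\beta/\tau+\sqrt{\beta\|\nu\|/\tau}\big).
$$

Lemma A.4 applies for small $\tau$, once $T$ is large in case (a) or $\beta$ is small in case (c). Assumption 3(b) follows from Gaussianity and $\|A^l\|\le\kappa r_*^l$. Labelling $x^{(d)}$ as series 1 gives a model in $\mathcal G\cap\mathcal A(d\beta)$.

We now compare $(x^{(0)},y_2)$ with $(x^{(1)},y_2)$. Their marginal spectra agree. Apart from a term independent of both candidate sources,

$$
H=\beta\{G(L)+\tau^{-1}L(J(L)-1)\}g^{(0)},\qquad G(z)=\tau^{-1}\{z-c+\tau^2z\Lambda(z)\}.
$$

The cross-covariance generating function of $G(L)g^{(0)}$ and $x^{(0)}$ is

$$
G(z)\Lambda(z)\Lambda(z^{-1})\cdot\tau z^{-1}\Lambda(z^{-1})=\Lambda(z)\Lambda(z^{-1})\{1+\tau^2\Lambda(z)\Lambda(z^{-1})\}. \tag{12}
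$$

The right side is the autocovariance generating function of $x^{(1)}$. The two cross-spectra therefore differ by $\beta(J-1)$ times a bounded function.

By (10) and Parseval's identity, the two $2T\times2T$ covariance matrices differ by $o(1)$ in Frobenius norm. Their eigenvalues are bounded away from zero, because $\Sigma=I$ and $\|A\|\le\kappa$. The Kullback–Leibler divergence between the two Gaussian laws thus tends to zero, and Lemma A.5 completes the proof. ∎

**Proof of Theorem 2(b).** The shock of the source will be a centred Poisson variable. We conceal the response of the target to its jumps with rare jumps of hidden series. Write $\beta=\beta_T$ and fix a small $\tau>0$.

A *path* is a sequence $P=(P_l)_{l\ge0}$ in $\mathbb C^2$. Define $P(\zeta,b)$ by the generating function

$$
\frac{\Lambda(z)}{1-\zeta z}\,\big(1,\ bz\Lambda(z)\big).
$$

Then $P(0,b)$ is the response of $(y_1,y_2)$ to a unit shock of the source in $\mathcal A(b)$.

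*Step 1: likelihood ratios.* Let $\Gamma=(\tau L\Lambda^2\epsilon,\ \Lambda u_2)$, where $\epsilon$ and $u_2$ are independent standard Gaussian white noises. Choose $c_1>0$ so that $2\pi$ times the spectral density matrix of $\Gamma$ is at least $2c_1I$.

Choose $r_*<R<R'<1$. If $\omega>0$, take $R$ so close to one that $\max_{|z|=R}|\varphi|^{-m}\le T^{\epsilon/2}$ for large $T$.

Let $Z=(Z_l)_{l\ge0}$ have independent $N(0,v_lI_2)$ entries, with $v_l=c_1(1-R'^2)R'^{2l}$. Put

$$
\langle P,Q\rangle=\sum_lP_l'Q_l/v_l,\qquad |P|^2=\langle P,\bar P\rangle .
$$

In this norm, $P(\zeta,b)$ is analytic and bounded near $\{|\zeta|\le R,\ |b|\le1\}$. For $N\ge1$ define

$$
\mathsf e_N(P)=\exp\big(\sqrt N\langle P,Z\rangle-N\langle P,P\rangle/2\big).
$$

For real $P$, this is the likelihood ratio of $P+Z/\sqrt N$ with respect to $Z/\sqrt N$. For complex $P$, we have $\|\mathsf e_N(P)\|_2^2=\exp(N|P|^2)$.

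Regard $\mathsf e(P)=(\mathsf e_N(P))_{N\ge1}$ as an element of the Hilbert space with norm $\|f\|_*^2=\mathbb E[N\|f_N\|_2^2]$, where $N$ is Poisson with mean 3. Since $N$ has all exponential moments, $\mathsf e$ is bounded on bounded sets and analytic.

*Step 2: a signed measure.* We construct a finitely supported real measure $\sigma$ on paths of the form

$$
\operatorname{Re}\{\lambda P(\zeta,b)\},\qquad\zeta\in\gamma,\quad|b|=1,\quad|\lambda|\le\sqrt2 .
$$

It will have total mass zero, satisfy $\|\sigma\|\to0$, and obey

$$
\Big\|\mathsf e(P(0,\beta))-\mathsf e(P(0,0))-\int\mathsf e\,d\sigma\Big\|_*=o(T^{-1/2}). \tag{13}
$$

By Cauchy's formula,

$$
V(\zeta):=\mathsf e(P(\zeta,\beta))-\mathsf e(P(\zeta,0))=\int\mathsf e(P(\zeta,b))\,d\chi(b),
$$

where $d\chi=\{(b-\beta)^{-1}-b^{-1}\}\,db/(2\pi i)$ on $|b|=1$. The measure $\chi$ has total mass zero and norm at most $2\beta$. Since $\beta a^m\asymp T^{-1/2-\epsilon}$ when $\omega>0$, Lemma A.3 gives

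$$
\Big\|V(0)-\int V\,d\nu\Big\|_*\le CT^{-1/2-\epsilon/2},\qquad\|\nu\otimes\chi\|\le CT^{-\epsilon}.
$$

These paths are still complex. For each of them, $f(s)=\mathsf e(\operatorname{Re}P+s\operatorname{Im}P)$ is entire in $s$, and $f(i)=\mathsf e(P)$. Replace $f(i)$ by its Lagrange interpolant at $n_0+1$ equally spaced points $s_0=-1,\dots,s_{n_0}=1$. The absolute values of the interpolation weights sum to at most

$$
\sum_{j=0}^{n_0}\frac{2^{n_0/2}(n_0/2)^{n_0}}{j!\,(n_0-j)!}\le(\sqrt2\,e)^{n_0}\le4^{n_0}.
$$

By Hermite's remainder formula on a circle $|s|=M$, the interpolation error is at most $C_M\{2/(M-1)\}^{n_0}$, uniformly in $(\zeta,b)$. Take $n_0=\lfloor\epsilon\log T/(2\log4)\rfloor$, and fix $M$ so large that this error is $O(1/T)$.

Since $\operatorname{Re}P+s_j\operatorname{Im}P=\operatorname{Re}\{(1-is_j)P\}$, we now have a complex measure on real paths of the required form. It has mass zero and norm $O(T^{-\epsilon/2})$, and it satisfies (13). Take its real part. Then move the mass of each cell of a fine partition of the values $(\zeta,b)$ to one point of the cell. This gives $\sigma$.

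*Step 3: the two systems.* Write $\sigma=\sigma^{(0)}-\sigma^{(1)}$ for its positive and negative parts. Fix $d\in\{0,1\}$, and let $\sigma^{(d)}$ have masses $\sigma_k>0$ at the parameters $(\zeta_k,b_k,\lambda_k)$. Let $v$ and $v_k$ be independent i.i.d. sequences of centred Poisson variables with variances $1$ and $\sigma_k$. Define

$$
\begin{aligned}
g&=\Lambda\epsilon,\qquad n_k=(1-\zeta_kL)^{-1}v_k/\sqrt{\sigma_k},\\
y_1&=\Lambda(v+LH),\qquad H=\tau g+\sum_k\sqrt{\sigma_k}\operatorname{Re}(\lambda_kn_k),\\
x&=\tau^{-1}\Lambda L\Big(\sum_k\sqrt{\sigma_k}\operatorname{Re}(\lambda_kb_kn_k)-d\beta H\Big),\\
y_2&=\Lambda(u_2+d\beta Ly_1+\tau Lx).
\end{aligned}
$$

This is a VAR(1) in $\mathcal A(d\beta)$ with $\|\Sigma\|=1$ and $\eta=1/c$. Its groups are $\{g,n_k\}$, $\{y_1,x\}$ and $\{y_2\}$, and $\|\Delta\|\le C\tau+o(1)$. Thus Lemma A.4 applies.

The terms in $H$ cancel from $y_2$. Consequently $(y_1,y_2)$ is $\Gamma$ plus an independent centred shot noise. In that shot noise, the paths starting at each date form a Poisson process with intensity

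$$
\Pi_d=\delta_{P(0,d\beta)}+\sigma^{(d)}+(2-\|\sigma^{(d)}\|)\,\delta_0 .
$$

Here a jump of $v_k$ starts its path one date later, and the zero paths are added to make the total mass 3. All paths satisfy $\|P_l\|\le C(l+1)^2r_*^l$. The cumulants of a centred Poisson integral are integrals of powers of its integrand, so Assumption 3(b) holds. Both models are therefore in $\mathcal S$.

*Step 4: comparison.* In law, $\Gamma$ is the sum of a white noise with covariance $c_1I$ and an independent Gaussian process $\Gamma'$ whose covariance matrices are at least $c_1I$. Since $\sum_lv_l=c_1$, the white noise is a superposition of independent copies of $Z$, one starting at each date.

If $N\ge1$ paths start at a date, split that date's copy of $Z$ into $N$ independent copies of $Z/\sqrt N$, and add one to each path. Reveal the counts and these noisy paths for all dates in $[-T,T]$. The counts have the same law in both models. Given $N$, the noisy paths are i.i.d. with likelihood ratio

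$$
f_d=\tfrac13\int\mathsf e_N\,d\Pi_d\ge\tfrac13 .
$$

Bound each Kullback–Leibler divergence by the $\chi^2$ divergence. As $\|\sigma^{(0)}\|=\|\sigma^{(1)}\|$, (13) shows that the total divergence is at most

$$
\frac{2T+1}3\Big\|\int\mathsf e\,d(\Pi_1-\Pi_0)\Big\|_*^2\to0 .
$$

The sample is the superposition of the revealed paths, Gaussian terms with a common law (including $\Gamma'$), and two further terms.

- The first comes from paths starting before $-T$. Its expected Euclidean norm over the sample tends to zero geometrically.
- The second is the centring constant, which differs between the models by $\int\sum_lP_l\,d(\Pi_1-\Pi_0)$. Since $\sum_lP_l=\mathbb E[\mathsf e_1(P)\sum_lZ_l]$, this difference is $o(T^{-1/2})$ by (13).

Over the sample, both discrepancies have Euclidean norm $o_p(1)$. In the presence of $\Gamma'$, they change the law by $o(1)$ in total variation. Lemma A.5 completes the proof. ∎

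**Proof of Proposition 1.** In each case we give one system in which $(x^{(0)},y_2)$ and $(x^{(1)},y_2)$ have the same law. The two models label $x^{(1)}$ and $x^{(0)}$, respectively, as series 1.

(i) Take $\nu=\delta_0$ in (11), so that $J\equiv1$.

(ii) Let $x^{(d)}=\Lambda v^{(d)}$ and $g=\Lambda\epsilon$. Let all shocks be standard Gaussian and independent, except that $\operatorname{Corr}(\epsilon_t,v_t^{(0)})=r\ne0$. Put $y_2=\Lambda(u_2+\beta Lx^{(1)}+\beta r^{-1}Lg)$. The two cross-spectra coincide.

(iii) In (11), replace $H$ by

$$
-\beta cL\Lambda x^{(0)}+\beta\Lambda G(L)g^{(0)}+\text{independent noise}.
$$

Since $\tau\Lambda G=-c+(1-c^2+\tau^2)L\Lambda+c\tau^2(L\Lambda)^2$, this input is generated by hidden AR(1) series with root $c$, whose own shocks make up the noise. There is no direct edge from $x^{(0)}$ to $y_2$. By (12) and the identity $\Lambda-cL\Lambda=1$, the new $H$ has the same cross-spectrum with $x^{(0)}$ as $\beta x^{(0)}$ has. The two laws therefore coincide. ∎
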